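\documentclass[10pt]{article}

\usepackage[letterpaper,textwidth=6in,textheight=8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\snorm}[1]{\lVert #1\rVert_{*}}

\title{\bf Compressible Polynomial Chaos from Monte Carlo Data:\\
The Cost of Identifying Dominant Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

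\begin{document}
\maketitle

\begin{abstract}
A polynomial chaos expansion of total degree $p$ in $d$ inputs has about $d^p$
candidate modes. If its coefficients lie in an $\ell_q$ ball, few Monte Carlo
observations determine the dominant modes, but sparse regression examines every
candidate. We determine how much of this search can be avoided. For $0<q\le1$,
accuracy $d^{-a}$, and large fixed $p$, the statistical query cost of recovery
from noisy observations is $d^{\Theta(qp/\log p)}$, with absolute constants in
the exponent. This holds for every input law with finite moments and infinite
support, and hence for Hermite, Legendre, Jacobi, and Laguerre chaos. The upper
bound is attained by an explicit algorithm on ordinary samples, which evaluates
a generating function of the coefficient energies at rapidly growing radii.
The lower bound uses a cascade of polynomial corrections, each of which squares
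the precision to which the dominant modes are hidden and adds only a fixed
amount to the degree. The two bounds also determine the tradeoff between search
cost and the accuracy required of the data.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A polynomial chaos expansion (PCE) of total degree $p$ in $d$ independent
inputs has $P=\binom{d+p}{p}$ terms \cite{XK}. Responses of interest are rarely
exactly sparse in this dictionary. The usual assumption is compressibility: the
coefficients are bounded in $\ell_q$ for some $q\le1$, as can be proved for
classes of parametric differential equations \cite{CDS}. A number of Monte
Carlo observations polynomial in $1/\eps$ and $\log P$ then suffices for
accuracy $\eps$ at fixed degree. Least angle regression and $\ell_1$
minimization exploit this economy of data \cite{BS,DO,RW}, but they work with
all $P$ columns of the design matrix.

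Deng and Yang \cite{DY} recently proposed coded Hankel polynomial chaos
(CH-PC), which reads the dominant multi-indices from a coefficient-generating
function and does not search the dictionary. The dictionary reappears in the
variance. At radii $r$, their kernel has second moment
$\sum_\beta r^{2\beta}$ and attenuates the mode $\alpha$ by $r^\alpha$, so some
mode loses a factor $P$ in squared signal-to-noise ratio. They leave open the
noise-aware choice of radii and a quantitative comparison of spectral and
regression methods. We study the question underlying both: given only noisy
Monte Carlo data, what is the least cost at which the dominant modes of a
compressible expansion can be found?

Several neighboring problems have been studied. If the evaluation points can
be chosen, Choi, Iwen, and Volkmer \cite{CIV} obtain best $s$-term guarantees
in time sublinear in $P$. For random points and exactly sparse polynomials,
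Andoni, Panigrahy, Valiant, and Zhang \cite{APVZ} correlate the \emph{squared}
response with orthogonal polynomials. Theirs is the closest earlier algorithm,
and we use the same statistics. Its stated cost is polynomial in the number of
nonzero terms, which for a compressible expansion may be $P$. Truncating the
expansion does not help, since the discarded tail is not independent noise.
For a fixed function of boundedly many inputs, the statistical query cost is
characterized in \cite{JMS}, with constants that depend on the function. For
inputs uniform on $\{\pm1\}$, even one mode requires statistical query cost
$d^{\Omega(p)}$ \cite{BFJKMR}, and fast matrix multiplication improves the
exponent of exhaustive search by a constant factor \cite{Valiant}. For
compressible expansions with continuous inputs, we know of no earlier algorithm
with exponent $o(p)$.

We show that the answer, for $\eps=d^{-a}$ and large fixed $p$, is
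\[
d^{\Theta(qp/\log p)}=P^{\Theta(q/\log p)}.
\]
The upper bound holds for the running time on actual observations. The lower
bound holds in the statistical query model \cite{Kearns}, which describes
methods that use the data through adaptively chosen averages. Generating probes
and the residual correlations of greedy regression are such averages.

The logarithm comes from repeated squaring, in both bounds. Take $q=1$. The
algorithm assigns a radius $R>1$ to a small set of inputs. It then squares $R$
and adds $t$ inputs, at a search cost of $d^t$. After about $p/t$ steps the set
nearly contains an active mode. The hard expansions reverse this process. Each
layer spends degree $O(t)$ and squares the precision to which the preceding
layers are hidden, so that about $\log t$ layers reach precision
$d^{-\Omega(t)}$. Moment matching \cite{DKS}, nearly disjoint sets \cite{NW},
and orthogonality arguments for queries \cite{BFJKMR,Szorenyi} are established
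tools. The new step is to carry out the matching with polynomials of degree
$O(t\log t)$ and bounded $\ell_q$ norm.

There are three contributions. First, we give a recovery algorithm with
exponent $(1+o(1))qp/\log_2p$. Second, we prove a lower bound that matches this
exponent up to an absolute factor. Third, we show that cost $P^{1/k}$ requires,
and is achieved with, averages of accuracy $\eps^{2^{\Theta(k)}}$.
Section~\ref{sec:model} introduces the model and the energy probes.
Section~\ref{sec:upper} develops the algorithm, and Section~\ref{sec:lower}
constructs the hard expansions. Section~\ref{sec:exponent} combines the bounds
in Theorem~\ref{thm:main} and discusses their scope.

\section{Compressible expansions and energy probes}
\label{sec:model}

This section fixes the recovery problem and its cost. It then introduces a
weighted coefficient energy, which serves as the search criterion in
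Section~\ref{sec:upper} and as a norm in Section~\ref{sec:lower}.

\subsection{Observation model and query cost}

Let $\Xi=(\Xi_1,\ldots,\Xi_d)$, $d\ge2$, have independent components with a
known law $\rho$ on $\R$. We assume that $\rho$ has infinite support and finite
moments of all orders. Let $\psi_k$ be its orthonormal polynomials and
$\Psi_\alpha(\xi)=\prod_\ell\psi_{\alpha_\ell}(\xi_\ell)$. For a polynomial
$g=\sum_\alpha g_\alpha\Psi_\alpha$, write
\[
\norm g=(\E g^2)^{1/2},\qquad
|g|_q=\Big(\sum_\alpha|g_\alpha|^q\Big)^{1/q},\qquad
|g|_\infty=\max_\alpha|g_\alpha|.
\]
For $0<q<2$ we have $|g|_\infty\le\norm g\le|g|_q$. The response belongs to
\[
\Ball_q=\{Y:\deg Y\le p,\ |Y|_q\le1\}.
\]
The observations are independent copies of $(\Xi,y)$, where $y=Y(\Xi)+Z$ and
$Z\sim\mathcal N(0,1)$ is independent of $\Xi$.

\begin{definition}[Query cost and complexity exponent]
A statistical query algorithm with tolerance $\tau$ adaptively chooses at most
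$Q\ge1$ measurable functions $\varphi:\R^d\times\R\to[-1,1]$. For each, it
receives an arbitrary number within $\tau$ of $\E\varphi(\Xi,y)$. It may be
randomized, and its \emph{cost} is $Q/\tau^2$. For $a>0$, let $\mathsf w(p,q,a)$
be the infimum of all $w$ such that, for all large $d$, some algorithm of cost
at most $d^w$ achieves $\norm{\widehat Y-Y}\le d^{-a}$ with probability at
least $2/3$ for every $Y\in\Ball_q$.
\end{definition}

This cost, also used in \cite{JMS}, corresponds to estimating each query from
$\tau^{-2}$ observations.

Constants $c,C>0$ may depend on $\rho,p,q,a$ and on parameters declared fixed.
They never depend on $d$, the accuracy $\eps$, a radius $R$, or the block size
$n$ used later. We use hypercontractivity in the following form
\cite[Section~3]{MOO}. For polynomials of bounded degree in any number of
independent variables, whose laws come from a fixed finite list and have all
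moments, and for fixed $r$,
\begin{equation}
(\E|g|^r)^{1/r}\le C\norm g,
\qquad\text{and hence}\qquad
\norm{gh}\le C\norm g\,\norm h.
\label{eq:hyper}
\end{equation}

\subsection{The energy-generating function}

For a set $T$ of inputs, put $|\alpha|_T=\sum_{\ell\in T}\alpha_\ell$. For
$R\ge1$, define
\[
\En_g(R,T)=\sum_\alpha g_\alpha^2R^{2|\alpha|_T},
\qquad
\M_g(R,T)=\E\,g(R\Xi_T,\Xi_{T^c})^2.
\]
The first quantity is a generating function in the spirit of \cite{DY}, with
squared coefficients and radii larger than one. The second can be computed from
moments at the original, undilated inputs.

\begin{lemma}[Energy probes]
\label{lem:energy}
Suppose that $\deg g\le k$ and $|T|\le k$, with $k$ fixed. For all $R\ge1$,
\begin{equation}
C^{-1}\En_g(R,T)\le\M_g(R,T)\le C\,\En_g(R,T).
\label{eq:equiv}
\end{equation}
Moreover,
\begin{equation}
\M_g(R,T)=\sum_{\supp\gamma\subset T,\ |\gamma|\le2\deg g}
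\E[\Psi_\gamma(R\Xi)]\;\E[g^2\Psi_\gamma],
\qquad
|\E\Psi_\gamma(R\Xi)|\le CR^{|\gamma|}.
\label{eq:probe}
\end{equation}
\end{lemma}

\begin{proof}
Write $\psi_j(R\xi)=R^j\sum_{i\le j}U_{ij}\psi_i(\xi)$ for $j\le k$. The matrix
$U$ is triangular with unit diagonal, and its entries are polynomials in $1/R$.
Thus $U$ and $U^{-1}$ are bounded uniformly in $R\ge1$. The coefficients of the
dilated polynomial are obtained from $(R^{|\alpha|_T}g_\alpha)_\alpha$ by
applying $U$ in each coordinate of $T$. Parseval's identity gives
\eqref{eq:equiv}. For \eqref{eq:probe}, expand the polynomial
$\xi_T\mapsto\E\,g(\xi_T,\Xi_{T^c})^2$ in the basis $\Psi_\gamma$, substitute
$R\Xi_T$, and take expectations.
\end{proof}

\section{Dominant-mode recovery with growing radii}
\label{sec:upper}

This section proves the upper bound. We first show that compressibility forces
progress whenever the radius is raised to a suitable power. We then iterate
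this step and account for finite data. Throughout, $0<q<2$ and the integer
$1\le t\le p$ are fixed, and
\[
\lambda=\frac{2}{2-q}.
\]

\subsection{One radius step}

\begin{lemma}[Radius step]
\label{lem:step}
Let $0<|g|_q\le1$ and $R\ge1$. For every $T$ there is a mode $\alpha$ with
\begin{equation}
g_\alpha^2R^{2\lambda|\alpha|_T}\ge\En_g(R,T)^\lambda.
\label{eq:witness}
\end{equation}
Either $|\supp\alpha\setminus T|<t$, or some set $U$ of $t$ inputs satisfies
\begin{equation}
\En_g(R^\lambda,T\cup U)\ge R^{2\lambda t}\,\En_g(R,T)^\lambda.
\label{eq:gain}
\end{equation}
\end{lemma}

\begin{proof}
Since $\sum|g_\alpha|^q\le1$, we have
$\En_g(R,T)\le\max_\alpha|g_\alpha|^{2-q}R^{2|\alpha|_T}$. Raising this to the
power $\lambda$ gives \eqref{eq:witness}. If $U\subset\supp\alpha\setminus T$
has $t$ elements, then $|\alpha|_{T\cup U}\ge|\alpha|_T+t$, and the single term
$\alpha$ gives \eqref{eq:gain}.
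\end{proof}

\subsection{The algorithm and its finite-data cost}

Let $C_1\ge1$ be the constant in \eqref{eq:equiv} for $k=3p$, and let
$C_2=(2C_1^2)^{1/(\lambda-1)}$. For $0<\eps\le1$, set
\[
J=\lfloor p/t\rfloor+2,\qquad
R_j=(C_2/\eps^2)^{\lambda^j/(2t)},\qquad
\delta=cR_J^{-2p}.
\]
Choose $c<1/3$ so small that moments of accuracy $\delta$ in \eqref{eq:probe}
give $\M_g(R,T)$ to accuracy $1/(4C_1)$ whenever $\deg g\le p$, $R\le R_J$, and
$|T|\le3p$. Starting from $h=0$, the algorithm repeats the following round. All
moments $\E[g\Psi_\gamma]$ and $\E[g^2\Psi_\gamma]$ of the residual $g=Y-h$ that
it uses are estimated to accuracy $\delta$.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=1.8cm]
\item Set $T_0=\emptyset$. For $j=0,\ldots,J-1$, let $T_{j+1}=T_j\cup U$, where
$U$ maximizes the estimate of $\M_g(R_{j+1},T_j\cup U)$ over $|U|\le t$.
\item Estimate $g_\alpha$ for every $\alpha$ with $|\alpha|\le p$ and
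$|\supp\alpha\setminus T_J|<t$.
\item For each estimate with $|\widehat g_\alpha|>2\delta$, add
$\widehat g_\alpha\Psi_\alpha$ to $h$. If there is none, return
$\widehat Y=h$.
\end{enumerate}

\begin{theorem}[Recovery of compressible expansions]
\label{thm:upper}
Let $D=2(p/t)\lambda^{p/t+2}$. For every $Y\in\Ball_q$, the algorithm achieves
$\norm{\widehat Y-Y}\le\eps$ with probability at least $2/3$, using at most
\[
C\eps^{-5D}\log d\ \text{ observations}
\qquad\text{and}\qquad
Cd^t\eps^{-7D}\log d\ \text{ arithmetic operations}.
\]
It can also be run with $Cd^t\eps^{-2D}$ statistical queries of tolerance
$c\eps^{2D}$.
\end{theorem}

\begin{proof}
Suppose first that all estimates have accuracy $\delta$. A residual coefficient
changed in Step~3 exceeds $\delta$ in magnitude before the change and is at
most $\delta$ afterwards. Thus $|g|_q\le1$ throughout, no coefficient is changed
twice, and there are at most $\delta^{-q}+1\le2\delta^{-2}$ rounds.

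We show that the algorithm does not stop while $\norm g>\eps$. Consider the
inequality
\begin{equation}
\En_g(R_j,T_j)\ge C_2R_j^{2(j-1)t}.
\label{eq:invariant}
\end{equation}
It holds for $j=0$ by the choice of $R_0$. It fails for $j=J$, because
$(J-1)t>p$ and $\En_g(R,T)\le R^{2p}$. Choose $j<J$ such that it holds at $j$
and fails at $j+1$, and apply Lemma~\ref{lem:step} to $(R_j,T_j)$.

If \eqref{eq:gain} held, some candidate in Step~1 would have energy at least
$C_2^\lambda R_{j+1}^{2jt}\ge1$. By \eqref{eq:equiv} and the accuracy of the
estimates, the selected candidate would have at least a fraction $1/(2C_1^2)$
of that energy. Since $C_2^\lambda=2C_1^2C_2$, this gives \eqref{eq:invariant}
at $j+1$, a contradiction. Hence the mode $\alpha$ in \eqref{eq:witness} is
examined in Step~2. It satisfies $g_\alpha^2R_{j+1}^{2p}\ge R_{j+1}^{-2t}$, so
$|g_\alpha|\ge R_J^{-2p}>3\delta$, and the algorithm continues.

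A round uses at most $Cd^t$ moments. They are the means of $(y-h)\Psi_\gamma$
and $((y-h)^2-1)\Psi_\gamma$ with $|\gamma|\le2p$, and these variables have
bounded second moments by \eqref{eq:hyper}. Take $C\delta^{-2}\log(d/\delta)$
fresh observations in each round. The median-of-means estimates are then
accurate for all such $\gamma$ simultaneously, except with probability
$\delta^2/6$. Only the estimates that are needed are computed. Since $h$ has at
most $\delta^{-2}$ terms and $\delta\ge c\eps^D$, the first two bounds follow.
For statistical queries, clip each variable at $\pm C/\delta$, which changes
its mean by at most $\delta/2$. After rescaling, tolerance $c\delta^2$
suffices.
\end{proof}

\section{Compressible expansions with hidden dominant modes}
\label{sec:lower}

This section constructs many responses with different dominant modes, all of
which resemble Gaussian noise with one common input-dependent variance. We
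first build a block whose dependence on any $t$ inputs cancels, apart from a
very small remainder of high degree. Additional noise removes the remainder, and
its variance is chosen so that it does not reveal the position of the block.
That noise is in turn produced by larger blocks on fresh inputs.

We work with the symmetrized inputs
\begin{equation}
x_\ell=\frac{\Xi_{2\ell-1}-\Xi_{2\ell}}{\sqrt{2\Var\Xi_1}},
\qquad 1\le\ell\le d/2.
\label{eq:symm}
\end{equation}
They are independent and symmetric, with unit variance, infinite support, and
finite moments. Until Section~\ref{subsec:sq}, modes and norms refer to these
variables.

Fix integers $t\ge1$ and $m\ge3$. Let $\Pi$ be the orthogonal projection onto
the modes with at most $t$ active variables, including the constant mode. Its
range is spanned by the monomials in at most $t$ variables. If $\Pi g=0$, then
$\E[g\mid x_T]=0$ whenever $|T|\le t$. A polynomial is \emph{even} if it is
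even in every variable. The projection $\Pi$ preserves evenness and does not
increase degree. We write $\kappa_r$ for the $r$th cumulant, and $\equiv$ for
equality of formal power series in $u$, or in $(u_i)$, through total degree
$m$.

\subsection{Many nearly Gaussian polynomials on a small block}

A \emph{block} consists of $21t$ rows of $n$ variables, where $n$ is large. Put
$R=n^{1/4}$, $z=x/R$, and
\[
\snorm g=\max_{|T|\le t}\En_g(R,T)^{1/2}.
\]
This is a norm, and $\snorm{\Pi g}\le\snorm g$. If $g$ has degree at most $r$
in each variable, then $\snorm g\le R^{rt}\norm g$. Dilation respects products,
so \eqref{eq:hyper} and \eqref{eq:equiv} give, in bounded degree,
\begin{equation}
\snorm{gh}\le C\snorm g\snorm h,\qquad \snorm{z^\gamma}\le C.
\label{eq:algebra}
\end{equation}
Finally, if $g=\Pi g$ has bounded degree, its monomial coefficients in $z$
satisfy
\begin{equation}
\big|[z^\gamma]g\big|
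\le CR^{|\gamma|}\sum_{\alpha\ge\gamma}|g_\alpha|
\le Cn^{t/2}\snorm g.
\label{eq:coeff}
\end{equation}
The last step is the Cauchy--Schwarz inequality over at most $Cn^t$ modes, with
$T=\supp\gamma$.

\begin{lemma}[Nearly Gaussian polynomials]
\label{lem:gauss}
Fix $C_0$, let $n$ be large, and let $B\le C_0n^t$. There are polynomials
$G_b(x;\omega)$, $b\le B$, of degree at most $33t$ on the block, which depend
on disjoint groups of independent uniform signs $\omega$. With
$G_b=G_b(x;\mathbf 1)$, they satisfy $\norm{G_b}\le C$ and the following.
\begin{enumerate}[label=(\roman*)]
\item If $\Phi$ is a polynomial of degree at most $3m$ whose coefficients are
even polynomials in $x$, then
$\Pi\,\Phi((G_b)_b)=\Pi\,\E_\omega\Phi((G_b(x;\omega))_b)$.
\item For fixed $f$ of degree at most three and $r\le m$, the cumulant
$\kappa_r^\omega(f(G_b(x;\omega)))$, taken over the signs, is an even polynomial
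of degree at most $99tr$. It differs from $\kappa_r(f(Z))$ by at most
$Cn^{-3t}$ in $\snorm\cdot$.
\end{enumerate}
\end{lemma}

\begin{proof}
A transversal $S$ selects one variable in each row, and $x^S$ denotes their
product. For each $b$, draw a list $\mathcal S_b$ of $M=n^{8t}$ independent
uniform transversals. Put
\[
s_j=\frac1n\sum_{\ell\text{ in row }j}(x_\ell^2-1),\qquad
W=\prod_{j=1}^{21t}(1+s_j),\qquad
W_b=\frac1M\sum_{S\in\mathcal S_b}(x^S)^2.
\]
Over the draw, $W_b$ has mean $W$, and $\norm{W_b-W}^2$ has mean at most $C/M$.
By Markov's inequality, $\sum_b\norm{W_b-W}^2\le Cn^{-7t}$ with probability at
least $2/3$. In that case
\begin{equation}
\snorm{W_b-W}\le R^{2t}\norm{W_b-W}\le Cn^{-3t}\qquad\text{for all }b.
\label{eq:Wb}
\end{equation}
Apply Lemma~\ref{lem:design} with $k=10t$ to all $BM\le C_0n^{9t}$
transversals. With probability at least $2/3$, every nonempty collection of at
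most $3m$ of them has a member with more than $t$ variables that occur in no
other member. Fix a draw with both properties.

Let $L$ be the Taylor polynomial of $\prod_j(1+s_j)^{-1/2}$ consisting of the
terms of total degree less than $6t$ in $s$. Define
\[
G_b(x;\omega)=LM^{-1/2}\sum_{S\in\mathcal S_b}\omega_Sx^S.
\]
Its degree is at most $12t+21t$. We have
$\snorm{s_j}^2\le C(n+tR^4)/n^2\le C/n$. By \eqref{eq:algebra},
$\snorm L\le C$ and $\snorm{L^2W-1}\le Cn^{-3t}$. The monomials $x^S$ are
orthonormal, so $\norm{G_b}\le C$.

For (i), expand $\Phi$ into products of at most $3m$ monomials $x^S$, with even
coefficients. A product in which every $S$ has even multiplicity does not
depend on $\omega$. Every other product is annihilated by $\E_\omega$. It is
also odd in more than $t$ variables, and is therefore annihilated by $\Pi$.

For (ii), the odd cumulants of $G_b(x;\omega)$ vanish. The second is $L^2W_b$,
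which is within $Cn^{-3t}$ of $1$ by \eqref{eq:Wb}. For even $r$ with
$4\le r\le3m$, the $r$th cumulant is a constant times
$L^rM^{-r/2}\sum_S(x^S)^r$. Its $\snorm\cdot$ norm is at most
$CM^{1-r/2}R^{rt}\le Cn^{-3t}$. The cumulants of $f(G_b(x;\omega))$ are fixed
polynomials in these even polynomials, so \eqref{eq:algebra} gives the
estimate. The degree bound holds because $f(G_b(x;\omega))$ has degree at most
$99t$ for every $\omega$.
\end{proof}

\subsection{A self-correcting block}

A \emph{type} is one of the finitely many polynomials $\Gamma(u)=0$ or
$\Gamma(u)=\pm u^r/r!$, $2\le r\le m$. It prescribes a deviation from Gaussian
cumulants. We will use the polarization identity
\begin{equation}
y_1\cdots y_r=\frac1{2^rr!}\sum_{\sigma\in\{\pm1\}^r}
\sigma_1\cdots\sigma_r\,(\sigma_1y_1+\cdots+\sigma_ry_r)^r.
\label{eq:polar}
\end{equation}

\begin{proposition}[Cancellation up to a small remainder]
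\label{prop:block}
Fix an even $K\ge8t$, put $\Delta=2K+100t$, and let $n$ be large. There is a
number $2\le v\le Cn^t$ such that, for every type $\Gamma$, there are
polynomials $F,k_2,\ldots,k_m$ on the block with
\begin{equation}
\Pi\exp\Big(uF+\sum_{r=2}^mk_r\frac{u^r}{r!}-\frac{vu^2}2-\Gamma(u)\Big)\equiv1.
\label{eq:block}
\end{equation}
The polynomial $F$ has degree at most $\Delta$, at most $Cn^{100t}$ modes, and
$\norm F\le Cn^t$. If $\Gamma=0$, then $\norm F\ge1$. Each $k_r$ has degree at
most $r\Delta$ and at most $Cn^t$ monomials in $x$, with coefficients bounded
by $Cn^{t-rK/4}$.
\end{proposition}

\begin{proof}
Write $\Gamma(u)=\sum_rc_ru^r/r!$. Let $\mathcal D$ be the set of tuples
$\phi=(\phi_2,\ldots,\phi_m)$ of even polynomials with
\[
\phi_r=\Pi\phi_r,\qquad \deg\phi_r\le r\Delta,\qquad \snorm{\phi_r}\le n^{-t}.
\]
It is compact, convex, and finite dimensional. By \eqref{eq:coeff}, the
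$z$-coefficients of $c_r+\phi_r$ are bounded by $2$.

\emph{Realization with Gaussian variables.}
We construct a list of at most $Cn^t$ pairs $(h_b,f_b)$ such that, for
$2\le r\le m$,
\begin{equation}
k_r:=v\mathbf 1_{r=2}+c_r+\phi_r-\sum_bh_b^r\,\kappa_r(f_b(Z))
\label{eq:kr}
\end{equation}
contains only monomials of degree greater than $rK$. The $f_b$ have degree at
most three, come from a fixed finite set, and do not depend on $\phi$ or
$\Gamma$. Each $h_b$ is an even polynomial of degree at most $2K$ in at most
$t$ variables. Its $z$-coefficients are bounded and continuous in $\phi$.

For $3\le r\le m$, Lemma~\ref{lem:cumulants} provides sums
$X_{r,\pm}=\sum_if_i(Z_i)$ with $r$th cumulant $\pm1$ and with all other
cumulants of orders $3,\ldots,m$ equal to zero. To \emph{attach} a multiplier
$h$ to such a sum means to add all pairs $(h,f_i)$ to the list.

Let $r\ge3$, and consider each even monomial $z^\gamma$ in at most $t$
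variables with $|\gamma|\le rK$. Factor it into $r$ even monomials of degree at
most $K$. By \eqref{eq:polar}, the corresponding term of $c_r+\phi_r$ is a sum
of $2^r$ expressions $\beta g^r$. Here $g$ does not depend on $\phi$, and the
scalar $\beta$ is bounded and affine in $\phi$. Attach
$\max(\beta,0)^{1/r}g$ to $X_{r,+}$ and $\max(-\beta,0)^{1/r}g$ to $X_{r,-}$.
This gives the required property of \eqref{eq:kr} for all $r\ge3$.

For the pairs chosen so far, $c_2+\phi_2-\sum_bh_b^2\kappa_2(f_b(Z))$ is a sum
of $B_0\le Cn^t$ even polynomials $g$: one for each possible monomial of
$c_2+\phi_2$, and one for each pair. Each $g$ involves at most $t$ variables
and has bounded $z$-coefficients. Choose a constant $C_3$ with
$C_3\ge2+|g(0)|$ for all $g$, $\phi$, and $\Gamma$. For each $g$, add the pair
with $f(Z)=Z$ whose multiplier is the Taylor polynomial of $\sqrt{C_3+g}$ of
degree $2K$ in $z$. These pairs do not affect orders $r\ge3$. They give the
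required property for $r=2$, with $v=C_3B_0$.

Each monomial of $k_r$ involves at most $t$ variables, has degree in
$(rK,r\Delta]$, and has $z$-coefficient bounded by $Cn^t$. Since $z=n^{-1/4}x$,
this proves the assertions about $k_r$. Note that $k_r$ is even.

\emph{Replacement of the Gaussian variables.}
With the polynomials of Lemma~\ref{lem:gauss}, set
\[
F=\sum_bh_b\,\big(f_b(G_b)-\E_\omega f_b(G_b(x;\omega))\big).
\]
Each $h_b$ has boundedly many monomials, and the second factor has degree at
most $99t$ in $21tn$ variables. Together with \eqref{eq:hyper}, this gives the
upper bounds on the degree, the number of modes, and the norm of $F$.

By Lemma~\ref{lem:gauss}(i), we may replace $G_b$ by $G_b(x;\omega)$ in
\eqref{eq:block} and average over $\omega$. The summands of $F$ are then
centered and independent, so their cumulants add. By \eqref{eq:kr}, the left
side of \eqref{eq:block} agrees through degree $m$ with
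\begin{equation}
\Pi\exp\Big(\sum_{r=2}^m(\phi_r+e_r)\frac{u^r}{r!}\Big),
\qquad
e_r=\sum_bh_b^r\big[\kappa_r^\omega(f_b(G_b(x;\omega)))-\kappa_r(f_b(Z))\big].
\label{eq:errors}
\end{equation}
Each $e_r$ is even, has degree at most $r\Delta$, and is continuous in $\phi$.
By Lemma~\ref{lem:gauss}(ii) and \eqref{eq:algebra},
$\snorm{e_r}\le Cn^t\cdot n^{-3t}=Cn^{-2t}$.

\emph{Choice of $\phi$.}
Let $A_r(\phi)/r!$ be the coefficient of $u^r$ in the series in
\eqref{eq:errors}. Then $A_r(\phi)-\phi_r$ is the projection of $e_r$ plus a
bounded combination of products of two or more factors $\phi_j+e_j$. It is
even, has degree at most $r\Delta$, and satisfies
$\snorm{A_r(\phi)-\phi_r}\le Cn^{-2t}\le n^{-t}$. Thus
$\phi\mapsto(\phi_r-A_r(\phi))_r$ is a continuous map of $\mathcal D$ into
itself. Brouwer's theorem gives a point at which every $A_r$ vanishes, and this
is \eqref{eq:block}.

If $\Gamma=0$, the mean of the $u^2$ coefficient gives $\E F^2=v-\E k_2$. Since
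$|\E k_2|\le Cn^{2t-K/2}\le1$, we obtain $\norm F\ge1$.
\end{proof}

\subsection{A variance common to all blocks}

The remainders $k_r$ will be supplied by noise sources with polynomial
multipliers. Such sources also contribute variance. We now arrange that this
variance is the same for every position of the block.

\begin{lemma}[Common variance]
\label{lem:mask}
In Proposition~\ref{prop:block}, suppose that the block lies in a pool of at
most $d$ variables. Put
\[
\theta=n^{2t-K/4},\qquad
H=\theta^2\Big(1+\sum_{\ell\text{ in the pool}}x_\ell^{2\Delta}\Big).
\]
There are at most $Cn^td$ polynomials $w_b$ on the pool, with types $\Gamma_b$,
such that
\begin{equation}
\sum_b\Gamma_b(uw_b)=\sum_{r=2}^mk_r\frac{u^r}{r!},
\qquad
\sum_bw_b^2=H.
\label{eq:mask}
\end{equation}
Each $w_b$ has degree at most $\Delta$ and boundedly many monomials, with
coefficients bounded by $C\theta$.
\end{lemma}

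\begin{proof}
Factor each monomial of $k_r$ into $r$ monomials of degree at most $\Delta$,
and apply \eqref{eq:polar}. This writes $k_r$ as a sum of at most $Cn^t$ terms
$\pm w^r$. Each $w$ is a sum of $r$ monomials with coefficients bounded by
$Cn^{t-K/4}$. Giving $w$ the type $\pm u^r/r!$ yields the first identity. All
further polynomials receive type zero.

We complete each $w^2$ by boundedly many squares. First,
\[
\Big(\sum_{i\le r}y_i\Big)^2+\sum_{i<j}(y_i-y_j)^2=r\sum_{i\le r}y_i^2
\]
turns it into a sum of squared monomials. Second, Hurwitz \cite{Hurwitz} proved
that
\[
\frac1\Delta\sum_{i=1}^\Delta y_i^{2\Delta}-(y_1\cdots y_\Delta)^2
\]
is a sum of squares of forms of degree $\Delta$. Apply one fixed such
representation to each monomial, with every $y_i$ equal to a variable or to
$1$. The sum of all squares obtained so far is a nonnegative combination of $1$
and the $x_\ell^{2\Delta}$. Its coefficients are at most
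$Cn^{3t-K/2}\le\theta^2$. Adding at most $d+1$ squares of multiples of $1$ and
$x_\ell^\Delta$ gives $H$.
\end{proof}

\subsection{The cascade}

\begin{definition}[Admissible family]
Random variables $\zeta_i$ with types $\Gamma_i$ form an \emph{admissible
family with common variance} $V$, where $V$ is also a random variable, if
\begin{equation}
\E\prod_i\mathsf A_i(u_i)\equiv1,
\qquad
\mathsf A_i(u)=\exp\Big(u\zeta_i-\frac{Vu^2}2-\Gamma_i(u)\Big).
\label{eq:admissible}
\end{equation}
All moments are assumed finite, and expectations are taken coefficientwise.
\end{definition}

For example, \eqref{eq:admissible} holds if the $\zeta_i$ are independent given
$V$, with cumulant series $Vu^2/2+\Gamma_i(u)$ through degree $m$. The next
result passes this property from one layer to the next.

\begin{proposition}[One layer]
\label{prop:layer}
Let $I_i$ be blocks of equal size in one pool, with types $\Gamma_i$. Suppose
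that every nonempty collection of at most $m$ blocks has a member that shares
fewer than $t$ variables with the union of the others. Take $F_i$, $w_{ib}$,
and $\Gamma_{ib}$ from Proposition~\ref{prop:block} and Lemma~\ref{lem:mask},
with the same $K$. Let $(\zeta'_{ib})$ be admissible with types $\Gamma_{ib}$
and common variance $V'$, all jointly independent of the pool. Then
\begin{equation}
\zeta_i=F_i+\sum_bw_{ib}\zeta'_{ib},\qquad V=v+HV'
\label{eq:layer}
\end{equation}
is an admissible family with types $\Gamma_i$.
\end{proposition}

\begin{proof}
Let $\mathsf B_i(u)=1+\sum_{r\ge1}B_{ir}u^r$ be the exponential in
\eqref{eq:block} for block $i$. By \eqref{eq:mask},
\[
\mathsf A_i(u)=\mathsf B_i(u)\prod_b\mathsf A'_{ib}(uw_{ib}).
\]
Conditioning on the pool and using admissibility of the inner family gives
$\E\prod_i\mathsf A_i(u_i)\equiv\E\prod_i\mathsf B_i(u_i)$. A nonconstant
coefficient of total degree at most $m$ on the right has the form
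$\E\prod_{i\in\mathcal J}B_{ir_i}$, with $1\le|\mathcal J|\le m$ and
$1\le r_i\le m$. Choose $i\in\mathcal J$ whose block shares fewer than $t$
variables with the others. The polynomial $B_{ir_i}$ depends only on $I_i$, and
$\Pi B_{ir_i}=0$. Its conditional mean given the other blocks in $\mathcal J$
is therefore zero, and the coefficient vanishes.
\end{proof}

We now choose the layers. Fix $0<q\le1$, $a>0$, an even integer $t$, and an
integer $J\ge1$ such that
\begin{equation}
16J\le t,\qquad
2^J\le\frac{50t}{aq},\qquad
\frac tq\Big(1800J+\frac{12800}{aq}\Big)\le p.
\label{eq:conditions}
\end{equation}
Put $m=2\lceil t/a\rceil+2$ and, for $1\le j\le J$,
\[
n_j=\big\lfloor d^{aq/(400t)}\big\rfloor^{2^{j-1}},\qquad
\ell_j=\frac{1600t}{2^jaq},\qquad
K_j=2\Big\lceil\frac{416t+2\ell_j}{q}\Big\rceil.
\]
For large $d$ we have $n_J\le d^{1/16}$ and $n_j^{\ell_j}\ge d$. The numbers
$m$ and $K_j$ do not depend on $d$.

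\begin{proposition}[Compressible admissible family]
\label{prop:cascade}
For large $d$, there is an admissible family $\zeta_i$,
$1\le i\le\lceil d^{t/8}\rceil$, of type zero, whose common variance satisfies
$\norm V\le n_1^{2t}$. The $\zeta_i$ and $V$ are polynomials of bounded degree
in $x$ and auxiliary Gaussian variables. There are polynomials $Y_i(x)$ of
degree at most $p$ with
\begin{equation}
|Y_i|_q^q\le n_1^{102t},\qquad \norm{\zeta_i-Y_i}\le Cn_J^{-204t}.
\label{eq:cascade}
\end{equation}
Moreover, there are sets $I_i$ of variables such that $\E[Y_{i'}\mid x_{I_i}]=0$
for $i'\ne i$, while $\E[Y_i\mid x_{I_i}]$ has norm at least one and at most
$Cn_1^{100t}$ modes.
\end{proposition}

\begin{proof}
Layer $j$ uses the parameters $n_j,K_j$ and its own pool, arranged as $21tn_j$
rows of $\lfloor d^{3/4}\rfloor$ variables. The pools together contain fewer
than $d/2$ variables. Layer $1$ has $\lceil d^{t/8}\rceil$ blocks of type zero.
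Every multiplier $w_{ib}$ in layer $j<J$ calls for one block of type
$\Gamma_{ib}$ in layer $j+1$. Since $n_{j+1}=n_j^2$, each layer has at most
\[
Cd^{t/8}\prod_{j<J}(n_j^td)\le Cd^{t/8}n_J^td^J\le Cd^{t/4}
\]
blocks. Choose them as transversals of the pool, using Lemma~\ref{lem:design}
with $k=t/2$. The lemma applies because
$d^{t/4}(n_j/d^{3/4})^{t/2}\le d^{-3t/32}\to0$. It gives the overlap condition
of Proposition~\ref{prop:layer}.

Below layer $J$, use independent centered variables built from auxiliary
Gaussians, with cumulant series $V_0u^2/2+\Gamma_{ib}(u)$ through degree $m$.
For a large constant $V_0$, these exist by Lemma~\ref{lem:cumulants}, after
adding a Gaussian to adjust the variance. They are admissible. Apply
Proposition~\ref{prop:layer} for $j=J,\ldots,1$. Define $Y_i$ by the same
recursion \eqref{eq:layer}, with zero in place of the auxiliary variables. Then
\[
\deg Y_i\le\sum_{j=1}^J(2K_j+100t)
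\le\frac1q\sum_{j=1}^J(1800t+8\ell_j)\le p.
\]

The choice of $K_j$ gives $q(K_j/4-2t)\ge206t+\ell_j$, and hence
$\theta_j\le\theta_j^q\le n_j^{-206t}/d$. By Lemma~\ref{lem:mask}, each of
\[
\sum_b|w_{ib}|_q^q,\qquad \sum_b\norm{w_{ib}},\qquad \norm H
\]
is at most $n_j^{-204t}$ in layer $j$. Also $|F_i|_q^q\le Cn_j^{101t}$. The
quantities $|\cdot|_q^q$ and $\norm\cdot$ are subadditive, and they are
multiplicative on polynomials in disjoint variables. Since
$n_j^{-204t}n_{j+1}^{102t}=1$, downward induction gives, in layer $j$,
\[
|Y_i|_q^q\le Cn_j^{101t}+1\le n_j^{102t},
\qquad
\norm V\le Cn_j^t+1\le n_j^{2t}.
\]
The error $\norm{\zeta_i-Y_i}$ is at most $Cn_J^{-204t}$ in layer $J$, and this
bound does not increase in the outer layers. This proves \eqref{eq:cascade}.

Finally, the linear term of \eqref{eq:block} gives $\Pi F=0$ for every block.
Hence the $Y$ polynomials of every layer have mean zero. In layer $1$ it
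follows that $\E[Y_{i'}\mid x_{I_i}]=\E[F_{i'}\mid x_{I_i\cap I_{i'}}]$. This
equals $F_i$ if $i'=i$. Otherwise $|I_i\cap I_{i'}|<t$, and it vanishes.
\end{proof}

\subsection{The statistical query lower bound}
\label{subsec:sq}

We return to the original inputs. The lower bound applies even to the weaker
task of estimating each coefficient to accuracy $\eps$.

\begin{theorem}[Cost--accuracy lower bound]
\label{thm:lower}
Let $0<q\le1$ and $a>0$. Let the even integer $t$ and the integer $J\ge1$
satisfy \eqref{eq:conditions}, and put $\eps=d^{-a}$. Consider any statistical
query algorithm with
\[
Q/\tau^2\le d^{t/10},\qquad \tau\ge\eps^{q2^J/4}.
\]
For some $Y\in\Ball_q$ and some valid answers to its queries, the probability
that $|\widehat Y-Y|_\infty\le\eps$ is at most $Cd^{-t/40}$.
\end{theorem}

\begin{proof}
We may assume that $d$ is large. Take the family of
Proposition~\ref{prop:cascade} and substitute \eqref{eq:symm}. Each mode in $x$
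becomes a bounded combination of boundedly many modes in $\Xi$, involving
exactly the same pairs of inputs. Thus $|Y_i|_q\le Cn_1^{102t/q}$ in the
original basis. By the last assertion of that proposition, $Y_i$ has a
coefficient of magnitude at least $n_1^{-51t}$ at a mode that is absent from
every other $Y_{i'}$.

Put $\eta=3\eps n_1^{51t}$. No output is within $\eps$ of two different
responses $\eta Y_i$ in $|\cdot|_\infty$. Since
$n_1^{153t/q}\le d^{153a/400}$,
\begin{equation}
|\eta Y_i|_q\le d^{-a/2},\qquad
\norm{\eta\zeta_i}\le Cd^{-a/2},\qquad
\norm{\eta^2V}\le1,\qquad \eta\le1.
\label{eq:small}
\end{equation}
In particular, $\eta Y_i\in\Ball_q$.

Fix a query $\varphi$, and let $\Phi(\xi,s)=\E\varphi(\xi,s+Z)$.
Differentiating the Gaussian density gives $|\partial_s^r\Phi|\le\sqrt{r!}$.
Write $\varphi_r(\xi)=\partial_s^r\Phi(\xi,0)$. Replace $Y_i$ by $\zeta_i$ and
apply Taylor's theorem. By \eqref{eq:hyper}, \eqref{eq:cascade}, and
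\eqref{eq:small},
\begin{equation}
\Big|\E\Phi(\Xi,\eta Y_i)-\sum_{r=0}^{m/2}\frac{\eta^r}{r!}
\E[\varphi_r\zeta_i^r]\Big|
\le Cn_J^{-204t}+Cd^{-t/2}\le\frac\tau2.
\label{eq:taylor}
\end{equation}
The last inequality uses $n_J^{-204t}\le C\eps^{0.255\,q2^J}$ and
$\tau\ge d^{-t/20}$.

Write $\mathsf A_i(u)=\sum_rA_{ir}u^r$. Since
$e^{u\zeta_i}=\mathsf A_i(u)e^{Vu^2/2}$, the sum in \eqref{eq:taylor} equals
\[
\E\chi_0+\sum_{r=1}^{m/2}\E[\eta^rA_{ir}\,\chi_r],
\qquad
\chi_r=\sum_{j\ge0:\ r+2j\le m/2}\varphi_{r+2j}\frac{(\eta^2V)^j}{2^jj!}.
\]
The functions $\chi_r$ do not depend on $i$. By \eqref{eq:hyper} and
\eqref{eq:small}, $\norm{\chi_r}\le C$ and $\norm{\eta^rA_{ir}}\le C$. For
$1\le r\le m/2$, the coefficient of $u_i^ru_{i'}^r$ in \eqref{eq:admissible}
gives $\E[A_{ir}A_{i'r}]=0$ whenever $i\ne i'$. Bessel's inequality yields
$\sum_i(\E[\eta^rA_{ir}\chi_r])^2\le C$. Therefore $\E\chi_0$ is a valid answer
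to $\varphi$ for all but $C/\tau^2$ indices $i$.

Let the oracle return $\E\chi_0$ whenever this is valid, and the exact mean
otherwise. Fix the random choices of the algorithm, and run it on the answers
$\E\chi_0$. This run does not depend on $i$. It is the actual run for all but
$CQ/\tau^2$ indices, and its output is correct for at most one index. For
uniformly random $i$, the success probability is thus at most
$(CQ/\tau^2+1)d^{-t/8}\le Cd^{-t/40}$.
\end{proof}

\section{The complexity exponent and its scope}
\label{sec:exponent}

This section combines Theorems~\ref{thm:upper} and \ref{thm:lower}, first at the
cheapest point of the tradeoff and then along it. We close with the limits of
these statements.

\subsection{Matching bounds}

\begin{theorem}[Complexity of compressible polynomial chaos]
\label{thm:main}
Let $\rho$ have infinite support and finite moments of all orders. For every
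$0<q\le1$ and $a>0$, as $p\to\infty$,
\[
(c_0-o(1))\,\frac{qp}{\log_2p}\ \le\ \mathsf w(p,q,a)\ \le\
(1+o(1))\,\frac{qp}{\log_2p},
\]
where $c_0=1/20000$. The upper bound also holds for the exponent of the running
time on Monte Carlo observations. For $1<q<2$, the exponent is of order
$p/\log p$, with constants depending on $q$.
\end{theorem}

\begin{proof}
In Theorem~\ref{thm:upper}, take $t=\lceil p/\log_\lambda(p/\log^3p)\rceil$.
Then $D=O(p/\log^2p)$. The exponents of the query cost and of the running time
are at most
\[
t+7aD=(\log_2\lambda+o(1))\,\frac p{\log_2p}.
\]
The function $q\mapsto\log_2\lambda$ is convex, with values $0$ and $1$ at
$q=0$ and $q=1$. Hence $\log_2\lambda\le q$ for $q\le1$.

For the lower bound, take $t=2\lfloor qp/(4000\log_2p)\rfloor$ and
$J=\lfloor\log_2(50t/(aq))\rfloor$. Then $J=(1+o(1))\log_2p$, and
\eqref{eq:conditions} holds for large $p$. Moreover,
$\eps^{q2^J/4}\le d^{-6t}$. Every algorithm of cost at most $d^{t/10}$ therefore
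satisfies both hypotheses of Theorem~\ref{thm:lower}, and so
$\mathsf w\ge t/10$. For $q>1$, use $\Ball_1\subset\Ball_q$.
\end{proof}

\begin{corollary}[Accuracy needed for a shorter search]
\label{cor:tradeoff}
Let $q=1$ and $\eps=1/d$. Let $k$ exceed an absolute constant, let $p$ be large
in terms of $k$, and let $d\to\infty$. The largest tolerance at which
$\Ball_1$ can be recovered to accuracy $\eps$ with cost at most $d^{p/k}$ is
$\eps^{2^{\Theta(k)}}$.
\end{corollary}

\begin{proof}
For sufficiency, use Theorem~\ref{thm:upper} with $t=\lceil p/(2k)\rceil$. Then
$D\le k2^{2k+4}$, and $t+6D<p/k$ for large $p$. For necessity, use
Theorem~\ref{thm:lower} with $t=2\lceil5p/k\rceil$ and
$J=\lfloor k/40000\rfloor$. Conditions \eqref{eq:conditions} hold for
$k\ge3\cdot10^5$ and large $p$, so a successful algorithm has
$\tau<\eps^{2^J/4}$.
\end{proof}

\subsection{Limitations and open questions}

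The results are asymptotic in $d$ at fixed degree. The constants grow with $p$
and have not been optimized, and we make no claim about running times at
moderate sizes. The leading constant in Theorem~\ref{thm:main} remains open.

The lower bound is unconditional within the statistical query model. It is not
a lower bound for arbitrary algorithms on individual observations, and its
proof uses the observation noise. It also concerns the whole $\ell_q$ ball.
Prior knowledge, such as a known ordering of the inputs by importance, can make
the problem much easier.

\section{Conclusion}
\label{sec:conclusion}

For compressible polynomial chaos, Monte Carlo data permit a search over only
$P^{O(q/\log p)}$ candidates. The energy-generating function guides this
search, provided that its radius is raised to the power $2/(2-q)$ at each step.
The cascade shows that no statistical query method, whether spectral or
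regression based, can improve the exponent by more than an absolute factor. The
obstruction lies in the weak modes. They carry almost none of the energy, yet
they can be arranged to conceal the modes that do.

\appendix

\section{Prescribed cumulants from cubic polynomials}

This appendix supplies the variables used in Section~\ref{sec:lower}. It is
essential there that their degree does not grow with $m$.

\begin{lemma}
\label{lem:cumulants}
Every vector in $\R^{m-2}$ is the vector $(\kappa_3,\ldots,\kappa_m)$ of some
finite sum $\sum_if_i(Z_i)$, where the $Z_i$ are independent standard Gaussians
and $\deg f_i\le3$.
\end{lemma}

\begin{proof}
We first show that $\kappa_r(f(Z))$ takes both signs for each $r\ge3$. For
$w\in\R$, put
\[
a_j=\frac{d^{j-1}}{dw^{j-1}}(1-w^2),\qquad
f(Z)=\sum_{j=1}^3a_js^{j-1}\frac{Z^j}{j!}.
\]
By the diagram formula \cite{PT}, the joint cumulant of
$Z^{j_1},\ldots,Z^{j_r}$ counts the pairings of $j_1+\cdots+j_r$ legs that give
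a connected multigraph on $r$ vertices. A graph with $e$ edges carries the
factor $s^{2e-r}$. The lowest power is $s^{r-2}$, and it comes from trees. Each
tree arises from $\prod_ij_i!$ pairings, and there are
$(r-2)!/\prod_i(j_i-1)!$ labeled trees with degrees $j_i$. By the Leibniz rule,
\[
\kappa_r(f(Z))=s^{r-2}\frac{d^{r-2}}{dw^{r-2}}(1-w^2)^r+O(s^r)
\qquad(s\to0).
\]
This derivative is a nonzero polynomial with integral zero over $[-1,1]$, so it
takes both signs.

Let $\mathcal C\subset\R^{m-2}$ be the set of attainable vectors. It contains
zero and is closed under addition. It lies in no half-space
$\sum_r\Lambda_r\kappa_r\ge0$ with $\Lambda\ne0$. Indeed, take the largest $r$
with $\Lambda_r\ne0$, choose $f$ with $\Lambda_r\kappa_r(f(Z))<0$, and multiply
$f$ by a large number. Hence finitely many elements of $\mathcal C$ positively
span $\R^{m-2}$. Rounding their coefficients to integers shows that every point
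is within a bounded distance of $\mathcal C$.

Each $\kappa_r(f(Z))$ is a nonzero polynomial in the coefficients of $f$, so
some $f$ makes all of them nonzero. The map
$(s_1,\ldots,s_{m-2})\mapsto(\kappa_r(f(Z))\sum_is_i^r)_{r=3}^m$ takes values
in $\mathcal C$. At distinct positive $s_i$, its Jacobian is a nonsingular
scaled Vandermonde matrix. Thus $\mathcal C$ contains a ball and, by addition,
balls of arbitrarily large radius. The sum of $\mathcal C$ and a sufficiently
large ball is the whole space.
\end{proof}

\section{Overlaps of random transversals}

The following is the usual expansion estimate for a random set system. A
transversal of an array selects one position in each row.

\begin{lemma}
\label{lem:design}
Draw $B$ independent uniform transversals of an array with $N$ rows of length
$L$. Let $k$ and $m$ be positive integers with $B(m^2N/L)^k\le1/4$. With
probability at least $2/3$, every nonempty collection of at most $m$ of the
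transversals has a member that shares fewer than $2k$ positions with the union
of the others.
\end{lemma}

\begin{proof}
Expose the $jN$ choices of $j\le m$ given transversals in order. Each choice
repeats an earlier one with conditional probability at most $j/L$. The
probability of at least $jk$ repetitions is therefore at most
$\binom{jN}{jk}(j/L)^{jk}\le(m^2N/L)^{jk}$. A union bound over all collections
gives a failure probability of at most $\sum_{j\ge1}4^{-j}=1/3$. A position
chosen $i\ge2$ times accounts for $i-1\ge i/2$ repetitions. With fewer than
$jk$ repetitions, fewer than $2jk$ choices fall on shared positions, so some
member has fewer than $2k$ of them.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APVZ}
A.~Andoni, R.~Panigrahy, G.~Valiant, and L.~Zhang.
Learning sparse polynomial functions.
In \emph{Proc. SODA}, 2014.

\bibitem{BS}
G.~Blatman and B.~Sudret.
Adaptive sparse polynomial chaos expansion based on least angle regression.
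\emph{J. Comput. Phys.}, 230:2345--2367, 2011.

\bibitem{BFJKMR}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich.
Weakly learning DNF and characterizing statistical query learning using Fourier
analysis.
In \emph{Proc. STOC}, 1994.

\bibitem{CIV}
B.~Choi, M.~Iwen, and T.~Volkmer.
Sparse harmonic transforms II: best $s$-term approximation guarantees for
bounded orthonormal product bases in sublinear-time.
arXiv:1909.09564.

\bibitem{CDS}
A.~Cohen, R.~DeVore, and C.~Schwab.
Convergence rates of best $N$-term Galerkin approximations for a class of
elliptic sPDEs.
\emph{Found. Comput. Math.}, 10:615--646, 2010.

\bibitem{DY}
Z.~Deng and X.~Yang.
Coded Hankel polynomial chaos: spectral identification of dominant
polynomial-chaos modes.
arXiv:2608.16126, 2026.

\bibitem{DKS}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
Statistical query lower bounds for robust estimation of high-dimensional
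Gaussians and Gaussian mixtures.
In \emph{Proc. FOCS}, 2017.

\bibitem{DO}
A.~Doostan and H.~Owhadi.
A non-adapted sparse approximation of PDEs with stochastic inputs.
\emph{J. Comput. Phys.}, 230:3015--3034, 2011.

\bibitem{Hurwitz}
A.~Hurwitz.
Ueber den Vergleich des arithmetischen und des geometrischen Mittels.
\emph{J. Reine Angew. Math.}, 108:266--268, 1891.

\bibitem{JMS}
N.~Joshi, T.~Misiakiewicz, and N.~Srebro.
On the complexity of learning sparse functions with statistical and gradient
queries.
arXiv:2407.05622, 2024.

\bibitem{Kearns}
M.~Kearns.
Efficient noise-tolerant learning from statistical queries.
\emph{J. ACM}, 45:983--1006, 1998.

\bibitem{MOO}
E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz.
Noise stability of functions with low influences: invariance and optimality.
\emph{Ann. of Math.}, 171:295--341, 2010.

\bibitem{NW}
N.~Nisan and A.~Wigderson.
Hardness vs randomness.
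\emph{J. Comput. System Sci.}, 49:149--167, 1994.

\bibitem{PT}
G.~Peccati and M.~S. Taqqu.
\emph{Wiener Chaos: Moments, Cumulants and Diagrams}.
Springer, 2011.

\bibitem{RW}
H.~Rauhut and R.~Ward.
Sparse Legendre expansions via $\ell_1$-minimization.
\emph{J. Approx. Theory}, 164:517--533, 2012.

\bibitem{Szorenyi}
B.~Sz\"or\'enyi.
Characterizing statistical query learning: simplified notions and proofs.
In \emph{Proc. ALT}, 2009.

\bibitem{Valiant}
G.~Valiant.
Finding correlations in subquadratic time, with applications to learning
parities and the closest pair problem.
\emph{J. ACM}, 62(2), Article 13, 2015.

\bibitem{XK}
D.~Xiu and G.~E. Karniadakis.
The Wiener--Askey polynomial chaos for stochastic differential equations.
\emph{SIAM J. Sci. Comput.}, 24:619--644, 2002.

\end{thebibliography}

\end{document}
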